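# More search, less reward: the price of a monotone computation knob in near Bayes-optimal reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search in the belief-space MDP has two attractions. It can be near Bayes-optimal on a polynomial budget, and the budget serves as a knob that can be raised to improve behavior. We ask whether any planner can have both. Call a knob $\delta$-monotone if raising it never lowers the agent's Bayesian value, on a $[0,1]$ scale, by more than $\delta$ at any belief-state. Suppose that one setting is a generic planner, such as a tree search or random play. We show that any higher setting can be forced to be more than $\epsilon$ from Bayes-optimal on $e^{(1-\epsilon)/\delta}$ steps, up to polynomial factors, unless its budget is exponential in a power of the horizon. We also give an algorithm that attains this bound for every prior. Polynomial mistake bounds are therefore possible exactly when drops of order $1/\log|S|$ are tolerated.

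## 1 Introduction

In Bayesian reinforcement learning, the right amount of exploration is fixed by the prior. An agent that could solve its belief-MDP would need no exploration rule. A real agent has limited computation, and it must decide what to do about opportunities that it cannot evaluate.

*Near Bayes-optimal* algorithms try such opportunities. Once tried, an opportunity is no longer uncertain, and so these algorithms depart from Bayes-optimal behavior on only polynomially many steps (Kolter & Ng, 2009).

Asmuth & Littman (2011) pursue this guarantee with **BFS3**, which runs a general-purpose tree search on the belief-MDP. They also observe that the search budget acts as a *computational resources knob*. Low settings explore optimistically, unbounded settings are Bayes-optimal, and in their Wumpus World experiment reward rises as the knob is turned up.

Anyone who turns such a knob would like to know that doing so cannot hurt. Can a planner promise this and still be near Bayes-optimal?

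We will show that it cannot, and we will find the exchange rate between the two promises. If raising the knob may cost at most $\delta$, the best possible bound on the number of $\epsilon$-suboptimal steps is

$$e^{(1-\epsilon)/\delta}$$

up to polynomial factors. The upper and lower bounds agree in the exponent, including its constant.

The reason is as follows. Reaching an opportunity may require giving up value $1-\epsilon$ in small installments. An agent that may never expect to lose more than another $\delta$ must abandon the trip at a rate of about $1/\delta$ per unit of value given up. Our algorithm abandons it at just this rate.

## 2 Background

A *domain* consists of finite state and action sets $S$ and $A$, a start state, a reward function $R:S\times A\to[0,1]$ and a discount factor $\gamma$. All of these are known. We write $H=1/(1-\gamma)$. The transition function of the true MDP $M$ is drawn from a prior $\phi$.

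A belief-state $x=\langle s,h\rangle$ pairs a real state with the ordered history $h$ of transitions that led to it from the start. The *oracle* takes a belief-state and an action, draws an MDP from $\phi|h$, samples one transition from it, and returns only the resulting belief-state. This is the oracle used by **BFS3**. It reports an error if the history is impossible under $\phi$.

Values in the belief-MDP are normalized to $[0,1]$:

$$V^\pi(x)=(1-\gamma)\,E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad Q^\pi(x,a)=(1-\gamma)R(s,a)+\gamma E[V^\pi(x')].$$

The Bayes-optimal value is $V^*$.

A *planner with budget $T$* is a randomized procedure that receives the current belief-state, makes at most $T$ oracle queries, and returns an action. It has no other access to $\phi$. It is called afresh at each step, so under each prior it defines a policy for the belief-MDP.

A planner is *blind* if it never reads the history. It queries only the current belief-state and those returned by its own queries, and it sees only their real states. Uniformly random play is blind. So are **Sparse Sampling** (Kearns et al., 1999), **UCT** (Kocsis & Szepesvári, 2006) and **FSSS** (Walsh et al., 2010) when they are run on the belief-MDP, and so is **BFS3** with full histories. These planners compare belief-states for equality, but the result depends only on the simulated transitions. A blind planner still learns, because the oracle's answers change with experience.

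Step $t$ is an *$\epsilon$-mistake* if $V^\pi(x_t)<V^*(x_t)-\epsilon$. Probabilities for a run include the draw $M\sim\phi$.

A *knob* is a sequence of planners $\pi_0,\pi_1,\dots$ with increasing budgets. It is *$\delta$-monotone* if

$$V^{\pi_j}(x)\ge V^{\pi_i}(x)-\delta$$

for all $i<j$, all priors and all belief-states $x$.

## 3 Related Work

Our question lies between work on exploration and work on the effect of added resources.

**Bayesian Exploration Bonus** (Kolter & Ng, 2009), or **BEB**, and **Bayesian Optimistic Local Transitions** (Araya-López et al., 2012), or **BOLT**, have polynomial mistake bounds for Dirichlet priors. We use their notion of a mistake. Neither they nor **BFS3** guarantee a value close to that of a cheaper planner at every step.

**Lookahead pathology** is the phenomenon of deeper search making worse decisions. It is known for minimax (Nau, 1982), single-agent search (Bulitko et al., 2003) and **UCT** (Nguyen & Ramanujan, 2024). These results concern particular algorithms. Ours shows that a mistake bound forces a pathology in any algorithm.

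**Monotone learning** (Bousquet et al., 2022) converts any classification learner, at small cost, into one whose expected error never rises with more data. Our lower bound rules out an analogous conversion of planners that preserves near Bayes-optimality.

**Conservative exploration** (Wu et al., 2016; Garcelon et al., 2020) keeps cumulative reward close to that of a baseline, at a polynomial price. **Incentivized exploration** (Simchowitz & Slivkins, 2021) constrains the policy recommended for each episode in a Bayesian sense. Our constraint must hold again after every transition, and this is the source of the exponential in $1/\delta$.

**E³** (Kearns & Singh, 2002) and **RMAX** (Brafman & Tennenholtz, 2002) supply our known pairs and our pessimistic and optimistic models. **Parallel rollout** (Chang et al., 2004) and **generalized policy improvement** (Barreto et al., 2017) supply our way of combining several planners. The lower bound uses the familiar devices of combination locks and hidden parities. It also uses the classical fact that a bounded mean residual life implies an exponential tail (see Barlow & Proschan, 1975), which we prove in the form needed.

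## 4 Throttled optimism

Our algorithm, **Throttle**, takes baseline planners $\rho_1,\dots,\rho_J$ and parameters $\epsilon,\delta,\zeta\in(0,1)$. Let

$$\xi=\Big(\frac{\epsilon\delta^2}{100H}\Big)^2,\qquad L=\lceil H\ln(1/\xi)\rceil,\qquad \lambda=\delta-4\xi,\qquad \theta=\epsilon-10\xi,$$

$$N=\Big\lceil (L/\xi)^2\,\ln\frac{2^{|S|+1}|S||A|}{\zeta\xi^2}\Big\rceil .$$

Then $\gamma^L\le\xi$ and $L\ge\max(H,2)$. Since $L\le H\xi^{-1/2}$, we also have $L\xi\le\epsilon\delta^2/100$.

**Two models.** A state-action pair is *known* in $h$ if it has been tried at least $N$ times. The *empirical model* gives each known pair the empirical distribution of its first $N$ outcomes, and it stops when an unknown pair is played.

- With terminal value $0$, its optimal values are $V_h^-$ and $Q_h^-$, and $\nu_h$ is an optimal policy.
- With terminal value $1$, its optimal value is $V_h^+$, and $\sigma_h$ is an optimal policy.

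Both policies are deterministic, with ties broken in a fixed way. None of these objects changes until an unknown pair is tried. We add the baseline $\rho_0(\langle s,h\rangle)=\nu_h(s)$, which has budget zero.

**Attempts.** An *attempt* begins at step $t$ if none began in the previous $2L-1$ steps and

$$V^+_{h_t}(s_t)-V^-_{h_t}(s_t)>\theta .$$

Its *window* consists of steps $t,\dots,t+2L-1$. A step among the first $L$ of a window is *on track* if every earlier step of that window played $\sigma$'s action at a known pair. All of this can be read from the history.

**Input**: belief-state $x=\langle s,h\rangle$, baselines $\rho_0,\dots,\rho_J$
**Output**: an action

1. For each $a$, let $\hat Q(a)$ be the maximum over $j$ of the mean return of $n$ rollouts that play $a$ at $x$ and then follow $\rho_j$.
2. Let $\hat a=\operatorname{argmax}_a\hat Q(a)$.
3. If $x$ is on track, return $\sigma_h(s)$ with probability
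$$\Big(1-\frac1L\Big)\exp\Big(-\frac{\hat Q(\hat a)-\hat Q(\sigma_h(s))}{\lambda}\Big).$$
4. Otherwise, return $\hat a$.

**Algorithm 1:** **Throttle**

Define $Q(x,a)=\max_jQ^{\rho_j}(x,a)$ and $W(x)=\max_aQ(x,a)$, so that $W\ge V^{\rho_j}$ for all $j$. We use $n=\lceil2(L/\xi)^2\ln(2(J+1)|A|)\rceil$ rollouts of length $\lceil H\ln(2L/\xi)\rceil$. The truncation bias is at most $\xi/2L$. By Hoeffding's maximal inequality, so is the expected largest sampling error. Hence

$$E\max_a|\hat Q(a)-Q(x,a)|\le\xi/L. \tag{1}$$

## 5 Monotone, near Bayes-optimal behavior

**Throttle** stays within $\delta$ of every baseline, and it still explores often enough to make boundedly many mistakes. No condition on the prior is needed.

### 5.1 Proof of the upper bound

#### 5.1.1 Theorem statement

**Theorem 1.** *If $\rho_1,\dots,\rho_J$ are any planners with budget $b$, then **Throttle** is a planner $\pi$ with budget $(b+1)\,\mathrm{poly}(J,|A|,H,1/\epsilon,1/\delta)$ such that, under every prior:*

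1. *$V^\pi(x)\ge\max_jV^{\rho_j}(x)-\delta$ at every belief-state $x$, and*
2. *with probability at least $1-\zeta$, the number of $\epsilon$-mistakes in its entire lifetime is at most*
$$e^{(1-\epsilon)/\delta}\cdot\mathrm{poly}(|S|,|A|,H,1/\epsilon,1/\delta,1/\zeta).$$

#### 5.1.2 Proof

The budget is immediate from Algorithm 1. We first bound the loss relative to the baselines. We then relate the empirical model to the posterior, bound the chance that an attempt succeeds, and count mistakes. Let $\beta$ be the planner that always returns $\hat a$.

**Lemma 1.** *At every belief-state, $V^\beta\ge W-2\xi$ and $V^\pi\ge W-\delta$.*

*Proof.* Since $W\ge V^{\rho_j}$ for all $j$, we have $(1-\gamma)R(s,a)+\gamma E[W(x')]\ge Q(x,a)$. Telescoping this inequality along a trajectory gives, for any policy $\mu$,

$$V^\mu(x)\ge W(x)-E\sum_t\gamma^t\,[W(x_t)-Q(x_t,a_t)].$$

For $\mu\in\{\beta,\pi\}$, let $g_t=\hat Q(\hat a)-\hat Q(a_t)$, using the estimates made at step $t$. The bracket is at most $g_t$ plus twice the largest estimation error. By (1) and $L\ge H$,

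$$V^\mu(x)\ge W(x)-2\xi-E\sum_t\gamma^tg_t .$$

Under $\beta$, every $g_t$ is zero. Under $\pi$, it is zero except on track.

We claim that from any on-track step, the expected sum of the $g_t$ over the rest of that attempt is at most $\lambda$. Use backward induction on the position in the window. Condition on the current estimates, and let $d=\hat Q(\hat a)-\hat Q(\sigma_h(s))$.

- If $d=0$, this step contributes nothing, and the induction hypothesis applies.
- If $d>0$, then $\hat a\ne\sigma_h(s)$, so declining $\sigma_h(s)$ ends the track at no cost. The expected sum is at most $e^{-d/\lambda}(d+\lambda)\le\lambda$.

Now start from any $x$. Call the current attempt number $0$ if $x$ is on track, and otherwise call the next attempt number $0$. Attempt number $i\ge1$ begins at least $iL$ steps from now. Thus $E\sum_t\gamma^tg_t\le\lambda/(1-\xi)\le\lambda+2\xi$, and $\lambda+4\xi=\delta$. ∎

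Lemma 1 proves the first part of the theorem.

For the second part, generate the environment by drawing $M\sim\phi$ and then, for each pair, an infinite list of independent next states to be used in order. Let $\mathcal E$ be the event that, for every pair, the first $N$ entries have an empirical distribution within total variation $\xi/L$ of the truth. By Hoeffding's inequality and a union bound over pairs and subsets of $S$,

$$P(\mathcal E^c)\le\zeta\xi^2/2 .$$

Let $f(h)=P(\mathcal E^c\mid h)$. Under any policy, $f(h_t)$ is a nonnegative martingale. Call $\langle s,h\rangle$ *typical* if $f(h)\le\xi$.

**Lemma 2.** *Let $x=\langle s,h\rangle$ be typical, and let $\mu$ be any policy. Stop its trajectory from $x$ when it plays an unknown pair or after $L$ steps, whichever comes first. The laws of the stopped trajectory in the belief-MDP and in the empirical model are within total variation $2\xi$. Moreover:*

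- *(a) $V^*(x)\le V_h^+(s)+3\xi$;*
- *(b) $Q(x,a)\ge Q_h^-(s,a)-3\xi$ for every $a$;*
- *(c) $\mu$ plays an unknown pair within $L$ steps with probability at least $V^\mu(x)-V_h^-(s)-3\xi$.*

*Proof.* The law in the belief-MDP is the mixture, over $M\sim\phi|h$, of the laws in $M$. With posterior probability at least $1-\xi$, the MDP $M$ is within $\xi/L$ of the empirical model at all known pairs. For such $M$, a step-by-step coupling fails with probability at most $\xi$. This proves the first claim.

Let $Y$ be the normalized return collected before the stop. Let $Y^+=Y+\gamma^t$ if an unknown pair is played at step $t<L$, and $Y^+=Y$ otherwise. Both lie in $[0,1]$, and the full return lies between $Y$ and $Y^++\xi$.

In the empirical model, every policy has $EY^+\le V_h^+(s)$ and $EY\le V_h^-(s)$. Playing $a$ and then following $\rho_0$ gives $EY\ge Q_h^-(s,a)-\xi$. Moving these expectations to the belief-MDP changes each by at most $2\xi$. This gives (a) and (b). It also gives (c), since $Y^+-Y$ is at most the indicator of playing an unknown pair. ∎

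**Lemma 3.** *If an attempt begins at $x_0=\langle s_0,h\rangle$ with $f(h)\le\xi^2$, then $\pi$ plays an unknown pair during its window with probability at least*

$$p=\frac{\epsilon\delta\xi}{120L}\,e^{-(1-\epsilon)/\delta}.$$

*Proof.* We drop the subscript $h$.

First, we show that $\sigma$ often reaches an unknown pair cheaply. Run $\sigma$ from $s_0$ in the empirical model, and let $\tau$ be the step at which it plays an unknown pair ($\tau=\infty$ if it never does). Define

$$c(s)=V^-(s)-Q^-(s,\sigma(s))\ge0,\qquad Z=\sum_{t\le\tau}c(s_t),\qquad q=E\gamma^\tau\le1 .$$

With terminal value $0$, the value of $\sigma$ is $V^+(s_0)-q$. Telescoping gives

$$E\sum_{t\le\tau}\gamma^tc(s_t)=V^-(s_0)-\big(V^+(s_0)-q\big)<q-\theta .$$

Hence $q>\theta$ and $E[\gamma^\tau Z;\,\tau<\infty]\le q-\theta\le q(1-\theta)$.

Apply Markov's inequality to $Z$ under the law reweighted by $\gamma^\tau/q$. It gives

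$$E[\gamma^\tau;\ Z\le1-\theta+\delta]\ \ge\ \frac{q\delta}{1-\theta+\delta}\ \ge\ \frac{\theta\delta}2 .$$

Paths with $\tau\ge L$ contribute at most $\xi$ to the left side.

Now run $\sigma$ in the belief-MDP. Let $\mathcal G$ be the set of paths $x_0,\dots,x_\tau$ that have $\tau<L$ and $Z\le1-\theta+\delta$, and that visit only typical belief-states. By the maximal inequality for $f$, an atypical belief-state is reached with probability at most $\xi$. With Lemma 2, the probability of $\mathcal G$ under $\sigma$ is at least $\theta\delta/2-4\xi\ge\epsilon\delta/4$.

Second, we show that $\pi$ follows these paths often enough. Call a belief-state $x$ with real state $s$ *promising* if $W(x)>V^-(s)+6\xi$. Cut each path of $\mathcal G$ at its first promising belief-state, if it has one. No resulting path is a proper prefix of another, and their total probability under $\sigma$ is still at least $\epsilon\delta/4$.

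At a typical $x$ that is not promising, Lemma 2(b) gives $W(x)-Q(x,\sigma(s))\le c(s)+9\xi$. By (1) and Jensen's inequality, an on-track $\pi$ plays $\sigma(s)$ there with probability at least

$$(1-1/L)\,e^{-(c(s)+10\xi)/\lambda}.$$

So the probability that $\pi$ follows one of our paths is at least its probability under $\sigma$ multiplied by

$$\Big(1-\frac1L\Big)^L\exp\Big(-\frac{1-\theta+\delta+10L\xi}{\lambda}\Big)\ \ge\ \frac14\,e^{-(1-\epsilon)/\delta-2}. \tag{2}$$

Here we used $1-\theta+\delta+10L\xi\le1-\epsilon+1.2\delta$ and $1/\lambda\le(1+0.05\delta)/\delta$. For an uncut path, this probability includes the final action, which plays an unknown pair.

Third, consider a cut path, which ends at a typical, promising $x$. By Lemmas 1 and 2(c), $\beta$ plays an unknown pair within $L$ steps of $x$ with probability at least $6\xi-2\xi-3\xi=\xi$.

These $L$ steps lie inside the window. On track, $\pi$ gives $\sigma(s)$ at least the probability that $\beta$ gives it. It gives every other action at least $1/L$ times the probability that $\beta$ gives it, and after such an action $\pi$ agrees with $\beta$ for the rest of the window. Thus $\pi$ plays an unknown pair with probability at least $\xi/L$.

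Multiplying $\epsilon\delta/4$, the bound (2) and $\xi/L$ proves the lemma. ∎

**Counting mistakes.** Let $t^*$ be the first step with $f(h_t)>\xi^2$. By the maximal inequality, $P(t^*<\infty)\le\zeta/2$.

Unknown pairs are played at most $N|S||A|$ times in all, and windows are disjoint. By Lemma 3, the expected number of attempts that begin before $t^*$ is at most $N|S||A|/p$.

Fix $t<t^*$. Let $w_t$ be the probability, given $h_t$, that some window meets the steps $[t,t+L)$. We claim that $w_t>\xi$ whenever step $t$ is a mistake. If $t$ lies in a window, then $w_t=1$. Otherwise $V^+(s_t)-V^-(s_t)\le\theta$, and Lemmas 1 and 2 give

$$V^\beta(x_t)\ge W(x_t)-2\xi\ge V^-(s_t)-5\xi\ge V^*(x_t)-\theta-8\xi .$$

Outside windows $\pi$ agrees with $\beta$, so

$$V^\pi(x_t)\ge V^\beta(x_t)-w_t-\xi\ge V^*(x_t)-\epsilon+\xi-w_t ,$$

which proves the claim.

For $t<t^*$, the first window to meet $[t,t+L)$ either began before $t^*$ or is the first to begin at or after $t^*$. Each window meets $[t,t+L)$ for at most $3L$ values of $t$. So the expected number of mistakes before $t^*$ is at most

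$$\frac1\xi\,E\sum_{t<t^*}w_t\ \le\ \frac{3L}{\xi}\Big(\frac{N|S||A|}{p}+1\Big).$$

By Markov's inequality, the number exceeds $2/\zeta$ times this bound with probability at most $\zeta/2$. Together with $P(t^*<\infty)\le\zeta/2$, this proves Theorem 1. ∎

### 5.2 Building the knob

Take any sequence of planners $\rho^{(0)},\rho^{(1)},\dots$, for example **BFS3** with $2^i$ trajectories. Let $\pi_0=\rho^{(0)}$, and let $\pi_i$ be **Throttle** with baselines $\pi_0,\dots,\pi_{i-1},\rho^{(i)}$.

By Theorem 1, this knob is $\delta$-monotone. Each setting $i\ge1$ is everywhere at most $\delta$ worse than $\rho^{(i)}$, and it obeys the mistake bound. Its budget is polynomially larger than the largest budget among its baselines.

For every $\alpha>0$, **Sparse Sampling** is $\alpha$-optimal at every state of every MDP, with a budget that depends only on $\alpha$, $\gamma$ and $|A|$ (Kearns et al., 1999). Once that budget is affordable for $\alpha=\min(\epsilon,\delta)$, the knob can switch to **Sparse Sampling** for good. It remains $\delta$-monotone and makes no mistakes.

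## 6 The Ladder domain

We now show that the factor $e^{(1-\epsilon)/\delta}$ is necessary. Every MDP in the construction is deterministic and of polynomial size. Each is easy to solve once known, and one sample identifies each transition.

### 6.1 Proof of the lower bound

#### 6.1.1 Theorem statement

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. Let $\epsilon,\delta\in(0,1)$, let $K\ge\max(K_0,10/\delta^2)$ be a power of two, and let $1\le b,T\le2^{K/2}$. There is a domain with*

$$|A|=2,\qquad |S|=O(K^3b\log^2(Kb)),\qquad H=O(K^2\log(Kb))$$

*in which the following holds. If:*

1. *$\rho$ is a blind planner with budget $b$, and*
2. *$\pi$ is any planner with budget $T$ that satisfies $V^\pi\ge V^\rho-\delta$ at every belief-state under every prior,*

*then there is a prior on deterministic MDPs under which, with probability at least $1/2$, the number of $\epsilon$-mistakes of $\pi$ is at least*

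$$m=\Big\lfloor \frac{e^{(1-\epsilon)/\delta}}{32K}\Big\rfloor .$$

#### 6.1.2 Proof

Let $u=1-\epsilon-5/K$. If $u\le0$ then $m=0$, so assume $u>0$. Let $\ell$ be the least positive integer with $2^\ell\ge K^2(\ell b+1)$. Set

$$H=2K^2\ell,\qquad D=\lceil H\ln K\rceil,\qquad u_i=u\,(1-i/K)\quad(0\le i\le K).$$

Then $\gamma^D\le1/K$.

**The ladder.** There are $K$ *locks*, numbered $0,\dots,K-1$. Each is a binary tree of depth $\ell$ with $2^\ell$ exits. The start state is the root of lock $0$.

One exit of each lock is correct. It leads to the root of the next lock or, from the last lock, to the *game*. Every other exit of lock $i$ leads to a corridor of $D$ states, each with reward $u_i$, which ends at the start state. Thus each lock that the agent opens lowers the reward it gets for giving up. A *pass* is a trip from the start state that ends either on returning there or on entering the game.

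**The game.** The game has $K$ stages. Playing $a\in\{0,1\}$ at stage $j$ leads to a state $(j,y_{j,a})$, where $y_{j,a}\in\mathbb Z_K$. One step after the last stage, the agent is at the root of a binary tree with $K$ exits labeled by $\mathbb Z_K$. Exit $z$ leads to an absorbing state with reward $1$, and the others lead to an absorbing state with reward $0$. All remaining rewards are $0$.

Climbing the ladder and playing the game takes at most $2K\ell$ steps, and $\gamma^{2K\ell}\ge1-1/K$. The domain has the stated size.

**The priors.** The correct exits will be fixed below, and they are the same in all priors. The $y_{j,a}$ are independent and uniform.

- Under $\phi_\varnothing$, the answer $z$ is independent and uniform.
- Under $\phi_k$, for a *key* $k\in\{0,1\}^K$, the answer is $z=\sum_jy_{j,k_j}$.

The game can be played only once. Say that an oracle query or a real transition *hits* $k$ if its history contains all $K$ stage actions and they equal $k$. For any other history, some $y_{j,k_j}$ is unobserved, so $z$ is independent of the observed $y$'s and uniform under $\phi_k$ too. The two priors therefore give the same distribution of answers to every query or transition that does not hit $k$. One step of $\pi$ hits at most $T+1$ keys.

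**First, $\rho$ rarely opens a lock.** Work under $\phi_\varnothing$. Until the game is entered, the posterior equals the prior. Since $\rho$ is blind, the probability $p_i$ that it opens lock $i$ from its root does not depend on the history.

Choose the correct exits independently and uniformly. Compare with the prior in which lock $i$ has no correct exit. There, during its $\ell$ steps in the lock, $\rho$ queries or takes at most $\ell b+1$ of the lock's exits. Unless the correct exit is among them, it behaves identically under the two priors and fails. So $Ep_i\le(\ell b+1)/2^\ell\le1/K^2$.

Fix correct exits for which $\sum_ip_i\le1/K$. At every belief-state $x$ at the root of lock $i$,

$$V^\rho(x)\ge(1-p_i)\,\gamma^\ell(1-\gamma^D)\,u_i\ge u_i-3/K. \tag{3}$$

**Second, $\pi$ rarely climbs the ladder.** Still under $\phi_\varnothing$, run $\pi$ from such an $x$. Let $F$ be the lock at which the current pass fails, with $F=K$ if it reaches the game. Failing at lock $F$ yields at most $u_F+\gamma^D$. The game is won with probability $1/K$, and $u_K=0$. Hence

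$$V^\pi(x)\le E[u_F\mid x]+1/K. \tag{4}$$

By (3), (4) and the second hypothesis,

$$E[F-i\mid x]\le\kappa:=(K\delta+4)/u .$$

Now begin a pass from any belief-state at the start state. Let $G_i=P(F\ge i)$ and $r_i=\sum_{j=i+1}^KG_j=E(F-i)^+$. Conditioning on the belief-state in which lock $i$ is reached gives $r_i\le\kappa G_i$. For $1\le i<K$, it follows that

$$r_{i-1}=G_i+r_i\ge(1+1/\kappa)\,r_i .$$

We have $r_0\le K$, $r_{K-1}=G_K$ and $\ln(1+1/\kappa)\ge1/(1+\kappa)$. Therefore $G_K\le Ke^{1-K/(1+\kappa)}$. Since $K\ge10/\delta^2$,

$$\frac K{1+\kappa}\ge\frac u{\delta+5/K}\ge\frac{1-\epsilon}\delta-\frac5{K\delta}-\frac5{K\delta^2}\ge\frac{1-\epsilon}\delta-1 .$$

So each pass reaches the game with conditional probability at most $8Ke^{-(1-\epsilon)/\delta}$. With probability at least $3/4$, the first $m$ passes all fail.

**Third, under most keys these passes begin with mistakes.** Let $x$ be a belief-state at the start state. Under $\phi_k$, an agent can open every lock, play $k$ and compute $z$. Hence $V^*(x)\ge1-1/K$.

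Call $k$ *exposed at $x$* if $\pi$, run from $x$ under $\phi_\varnothing$, hits $k$ within $D$ steps with probability more than $1/K$. At most $KD(T+1)$ keys are exposed at $x$.

Suppose $k$ is not exposed. Couple the runs from $x$ under $\phi_\varnothing$ and $\phi_k$ until the first hit on $k$. By (4), the value under $\phi_k$ satisfies

$$V^\pi(x)\le(u+1/K)+1/K+\gamma^D\le u+3/K<V^*(x)-\epsilon .$$

So being at $x$ is a mistake under $\phi_k$.

Finally, run $\pi$ under $\phi_\varnothing$ until it completes $m$ passes or enters the game, and draw $k$ uniformly and independently. Each pass takes at most $2D$ steps. The probability that $k$ is hit during this run, or is exposed at the start of one of its passes, is at most

$$m\,(K+2)\,D\,(T+1)\,2^{-K}.$$

Here $m\le e^{\sqrt K}$, $D$ is polynomial in $K$, and $T\le2^{K/2}$. The expression is thus at most $1/4$ once $K_0$ is large enough.

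Hence there is a fixed $k$ for which, with probability at least $1/2$, all $m$ passes fail and $k$ is neither hit nor exposed. On this event the coupled run under $\phi_k$ is identical, and each of its $m$ passes begins with a mistake. ∎

The bound also holds if mistakes are defined by single actions. Under $\phi_k$, the first wrong turn of a failed pass has Bayes-optimal action value at most $u+1/K$, while the correct turn has value at least $1-1/K$.

### 6.2 The threshold

**Corollary.** *Fix $\epsilon$, and consider a knob defined for every domain. Suppose that one setting is blind with budget polynomial in $H$. Suppose that a higher setting has budget polynomial in $|S|$ and $H$ and, under every prior, makes polynomially many $\epsilon$-mistakes with probability more than $1/2$. Then on infinitely many domains, moving from the first setting to the second lowers the value of some belief-state, under some prior, by $\Omega(1/\log|S|)$. Conversely, from any initial planner there is a $(1/\ln|S|)$-monotone knob whose later settings all have polynomial mistake bounds.*

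*Proof.* Let $H^a$ bound the first budget, and let $(|S|H)^a$ bound the second budget and the mistakes. Put $a'=a(3a+6)$. In Theorem 2, take

$$b=K^{3a},\qquad T=K^{a'},\qquad \delta=\frac{1-\epsilon}{(a'+2)\ln K}.$$

For large $K$ we have $H^a\le b$ and $(|S|H)^a\le T<m$. So the second hypothesis of Theorem 2 must fail, and $\ln K\le\ln|S|$.

For the converse, use Section 5.2 with $\delta=1/\ln|S|$ (for $|S|\ge3$), so that $e^{(1-\epsilon)/\delta}\le|S|$. ∎

## 7 Concluding Remarks

A near Bayes-optimal agent has to pursue opportunities that it cannot evaluate. Some of these are worthless, and a cheaper planner that never finds the way to them will then do better. This is why no tree search on the belief-MDP can be both monotone in its budget and near Bayes-optimal at a polynomial budget. The result does not contradict the theorem or the experiments of Asmuth & Littman (2011). It shows that the improvement they observed in Wumpus World cannot be made a general guarantee.

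The damage can be limited. Tolerating drops of $1/\ln|S|$ costs only a factor of $|S|$ in the mistake bound of Theorem 1, and **Throttle** can be wrapped around any existing planner. We have not tried to optimize its polynomial factors.

The lower bound needs some setting of the knob to be blind. An explorer such as **RMAX** reads the history and uses no oracle, so it could otherwise be used at every setting. Our construction also relies on an irreversible game and on an oracle that returns transitions rather than whole MDPs. We have not determined whether the same exponent holds without these two features.
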